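\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Short Proofs of Convergence and Pareto Stability in Type II Linearly Coupled Communication Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the main results of Su and van der Schaar on Type II linearly coupled games, in which users share one resource and hold linear beliefs about its unused part. First, their necessary and sufficient condition for convergence of the affine best response dynamics is obtained from one sum-of-squares identity and one oscillating trajectory. Second, the stability of the Pareto boundary is proved without that condition. When the unused resource is counted as an extra coordinate, the dynamics for Pareto-optimal beliefs is a Markov chain on a star, and it converges by the triangle inequality. Boundary points with inactive users are included by allowing infinite belief slopes. The same estimate proves convergence of the Jacobi update for an explicit range of stepsizes. The proofs use no determinant and no theorem about eigenvalues.
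\end{abstract}

\section{Introduction}
When several users share a communication resource, each one lowers the utilities of the others by increasing its own load. Flow control at a common server is a standard example, and its efficient operating points can be found by maximizing a product of utilities \cite{MMD}. Conjectural equilibrium (CE) \cite{WH} offers a non-cooperative way to reach such points: every user optimizes against a belief about how the system reacts to its action. Su and van der Schaar \cite{SvdS} developed this approach for linearly coupled games. For the class that they call Type II, their main result has two parts. The best response dynamics under linear beliefs converges exactly when one explicit sum is less than one \cite[Theorem~4]{SvdS}. As a consequence, every Pareto-optimal point is a globally convergent CE for suitable beliefs \cite[Theorem~6]{SvdS}.

The existing approaches to exact conditions of this kind are spectral. The proof in \cite{SvdS} evaluates an $N\times N$ characteristic determinant, locates all its roots between the poles of a rational function, and treats coinciding poles separately. Characteristic polynomials of the same form are used in oligopoly theory \cite{BCKS}. Alternatively, one can symmetrize the iteration and apply the classical criterion for splittings of a positive definite matrix, as Gentil and Bhaya \cite[Proposition~1]{GB} do for a different game. We know of no published simplification of the proof in \cite{SvdS}, so we compare our proofs with both approaches.

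Work on congestion control, on the other hand, often exploits the conservation of capacity. Gafni and Bertsekas \cite{GafB} study rate updates that keep the flows feasible at all times, and the Phantom scheme \cite{AMO} treats unused capacity as an imaginary session. Additive-increase multiplicative-decrease algorithms have been modeled by column stochastic matrices \cite{SWL} and analyzed through their contraction on vectors of sum zero \cite{WSYCS}. The underlying estimate is Doeblin's; see \cite[Chapter~2]{Stroock}. We borrow these ideas.

This paper proves both parts of the main result of \cite{SvdS} for any number of users and arbitrary positive parameters. For the convergence condition, we split each user's error into two terms, of which one shrinks and the other changes sign. Subtracting two squares then produces the exact threshold. For the Pareto boundary, we observe that the update only moves fixed fractions of the resource between the users and the unused part. This observation also proves the convergence of the Jacobi update with small stepsizes \cite[Theorem~5]{SvdS}. The two arguments are independent of each other, and neither relies on a cited result. The theorems are due to Su and van der Schaar; our contribution is the proofs and the small refinements that they give.

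Section II describes the game, and Section III identifies its Pareto boundary. Section IV contains the convergence proofs and compares them with the earlier methods. Section V concludes.

\section{Game Model}
In this section, we fix the notation and recall the motivating example.

\subsection{Type II Games}
Let $\mathcal{N}=\{1,\ldots,N\}$ be the set of users. Sums over $n$ run over $\mathcal{N}$.

\begin{definition}
A \emph{Type II game} has positive parameters $\mu$ and $\{\tau_n,\beta_n\}_{n\in\mathcal{N}}$. At the action profile $\mathbf{a}=(a_1,\ldots,a_N)$, the \emph{state} and the utilities are
\begin{equation}\label{eq:game}
s(\mathbf{a})=\mu-\sum_n\tau_na_n,\qquad u_n(\mathbf{a})=a_n^{\beta_n}s(\mathbf{a}).
\end{equation}
A profile is \emph{feasible} if its actions and its state are non-negative.
\end{definition}

One profile \emph{dominates} another if it gives every user at least as much utility and some user more. The \emph{Pareto boundary} consists of the feasible profiles that no feasible profile dominates. As in the formulas of \cite{SvdS}, there are no further caps on individual actions; Remark \ref{rm:clip} addresses such caps.

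\subsection{Illustrative Example}
In flow control at an M/M/1 server of rate $\mu$, the action $a_n$ is the throughput of user $n$, and $\tau_n=1$. The state is the spare capacity, whose reciprocal is the mean delay. In general, we think of $\tau_na_n$ as the share of the resource held by user $n$, and of $s(\mathbf{a})$ as the unused share.

\section{Computation of the Pareto Boundary}
In \cite{SvdS}, the boundary is computed by maximizing weighted sums of log-utilities. We instead rescale the actions so that all utilities change by a common factor.

\begin{theorem}\label{th:pareto}
In a Type II game, a feasible profile $\mathbf{a}$ lies on the Pareto boundary if and only if
\begin{equation}\label{eq:pareto}
\sum_n\frac{\tau_na_n}{\beta_n}=s(\mathbf{a}).
\end{equation}
Every such profile has $s(\mathbf{a})>0$.
\end{theorem}

\emph{Proof}: If $\mathbf{a}=0$ or $s(\mathbf{a})=0$, then all utilities vanish, so $\mathbf{a}$ is dominated, and exactly one side of (\ref{eq:pareto}) is zero. We may therefore assume $\mathbf{a}\neq0$ and $s(\mathbf{a})>0$.

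Put $a_n(\theta)=e^{\theta/\beta_n}a_n$. Then $u_n(\mathbf{a}(\theta))=a_n^{\beta_n}g(\theta)$, where
\[
g(\theta)=e^\theta s(\mathbf{a}(\theta)),\qquad g'(0)=s(\mathbf{a})-\sum_n\frac{\tau_na_n}{\beta_n}.
\]
If (\ref{eq:pareto}) fails, a small $\theta$ with the sign of $g'(0)$ gives a feasible profile that dominates $\mathbf{a}$.

Conversely, assume (\ref{eq:pareto}), and let a feasible $\mathbf{b}$ satisfy $u_n(\mathbf{b})\geq u_n(\mathbf{a})$ for all $n$. Then $s(\mathbf{b})>0$, so we can write $s(\mathbf{b})=e^{-\theta}s(\mathbf{a})$. Comparing utilities gives $b_n\geq e^{\theta/\beta_n}a_n\geq(1+\theta/\beta_n)a_n$, and hence $s(\mathbf{b})\leq(1-\theta)s(\mathbf{a})$ by (\ref{eq:pareto}). Thus $e^{-\theta}\leq1-\theta$, which forces $\theta=0$. Now $b_n\geq a_n$ for all $n$ and $s(\mathbf{b})=s(\mathbf{a})$, so $\mathbf{b}=\mathbf{a}$. $\blacksquare$

\section{Conjectural Equilibrium for Type II Games}
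\subsection{Definitions}
A \emph{belief} of user $n$ is a function $\tilde{s}_n$ that predicts the state from that user's own action.

\begin{definition}
A feasible profile $\mathbf{a}^*$ and beliefs $\{\tilde{s}_n\}$ form a \emph{conjectural equilibrium} if, for every $n$, we have $\tilde{s}_n(a_n^*)=s(\mathbf{a}^*)$ and $a_n^*$ maximizes $b^{\beta_n}\tilde{s}_n(b)$ over $b\geq0$.
\end{definition}

\subsection{Linear Beliefs}
Following \cite{SvdS}, after the profile $\mathbf{a}$ has been played, user $n$ adopts the belief $\tilde{s}_n(b)=s(\mathbf{a})-\lambda_n(b-a_n)$, with a fixed slope $\lambda_n>0$. Write
\[
d_n=\frac{\beta_n}{1+\beta_n}\in(0,1),\qquad w_n=\frac{\tau_n}{\lambda_n},\qquad \beta_{\max}=\max_n\beta_n.
\]
For $b>0$, the derivative of $b^{\beta_n}\tilde{s}_n(b)$ equals $\lambda_n(1+\beta_n)b^{\beta_n-1}(B_n(\mathbf{a})-b)$, where
\begin{equation}\label{eq:br}
B_n(\mathbf{a})=d_n\Bigl(a_n+\frac{s(\mathbf{a})}{\lambda_n}\Bigr).
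\end{equation}
Thus $B_n(\mathbf{a})$ is the conjectured best response to a feasible $\mathbf{a}$. The equation $B_n(\mathbf{a})=a_n$ says that $a_n=\beta_ns(\mathbf{a})/\lambda_n$. Substituting this in (\ref{eq:game}) shows that $B$ has exactly one fixed point,
\begin{equation}\label{eq:ce}
a_n^*=\frac{\beta_ns^*}{\lambda_n},\qquad s^*=s(\mathbf{a}^*)=\frac{\mu}{1+\sum_n\beta_nw_n}.
\end{equation}
It is feasible, and it forms a CE with the beliefs adopted there.

Finite slopes always give $a_n^*>0$. To include boundary points with inactive users, Theorems \ref{th:jacobi} and \ref{th:main} also allow $\lambda_n=\infty$, meaning $1/\lambda_n=0$ in (\ref{eq:br}) and (\ref{eq:ce}). At $\mathbf{a}^*$, such a user plays $0$ and assigns the value $-\infty$ to every positive action. This convention is implicit in \cite{SvdS}, where $\lambda_n=\tau_n/\omega_n$ and the fairness weight $\omega_n$ may vanish.

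\subsection{Dynamic Algorithms}
As in \cite{SvdS}, both algorithms are affine recursions on $\mathbb{R}^N$. A superscript $+$ marks the value of a quantity after one update.

\subsubsection{Best Response}
The best response dynamics is $\mathbf{a}^{t+1}=B(\mathbf{a}^t)$. The following is \cite[Theorem~4]{SvdS}.

\begin{theorem}\label{th:br}
In a Type II game with finite positive slopes, the best response dynamics converges from every initial profile if and only if
\begin{equation}\label{eq:K}
K:=\sum_n\frac{\tau_n\beta_n}{\lambda_n(1+2\beta_n)}<1.
\end{equation}
If $K<1$, it converges to $\mathbf{a}^*$ at a geometric rate. If $K\geq1$, it fails to converge from some feasible profiles arbitrarily close to $\mathbf{a}^*$.
\end{theorem}

\emph{Proof}: Put $y_n=\lambda_n(a_n-a_n^*)$ and $\sigma=\sum_nw_ny_n=s^*-s(\mathbf{a})$. By (\ref{eq:br}),
\begin{equation}\label{eq:err}
y_n^+=d_n(y_n-\sigma).
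\end{equation}
Let $k_n=d_n/(1+d_n)=\beta_n/(1+2\beta_n)$, so that $K=\sum_nw_nk_n$, and let $z_n=y_n-k_n\sigma$. Since $d_n(1-k_n)=k_n$, we have
\begin{equation}\label{eq:split}
y_n=z_n+k_n\sigma,\qquad y_n^+=d_nz_n-k_n\sigma,\qquad \sum_nw_nz_n=(1-K)\sigma.
\end{equation}
Squaring the first two equations and subtracting gives
\[
y_n^2-(y_n^+)^2=(1-d_n^2)z_n^2+2d_nz_n\sigma.
\]
Multiply by $w_n/d_n$ and sum. With $V(\mathbf{y})=\sum_nw_ny_n^2/d_n$, the result is
\begin{equation}\label{eq:identity}
V(\mathbf{y})-V(\mathbf{y}^+)=\sum_n\frac{w_n}{d_n}(1-d_n^2)z_n^2+2(1-K)\sigma^2.
\end{equation}

Suppose $K<1$. The right side of (\ref{eq:identity}) is a quadratic form in $\mathbf{y}$, and it is positive unless $\sigma$ and all $z_n$ vanish, that is, unless $\mathbf{y}=0$. Let $\eta>0$ be its minimum on the ellipsoid $V=1$. Then $V(\mathbf{y}^+)\leq(1-\eta)V(\mathbf{y})$, so $\mathbf{y}^t\to0$ geometrically.

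Suppose $K\geq1$. The continuous function $r\mapsto\sum_nw_nd_n/(r+d_n)$ equals $K$ at $r=1$ and tends to $0$ at infinity, so it equals $1$ at some $r\geq1$. For $c\neq0$, start from $y_n=cd_n/(r+d_n)$. Then $\sigma=c$, and (\ref{eq:err}) gives $\mathbf{y}^+=-r\mathbf{y}$. Hence $\mathbf{y}^t=(-r)^t\mathbf{y}^0$ does not converge. The initial profile is feasible for small $|c|$, because $s^*$ and all $a_n^*$ are positive. $\blacksquare$

\begin{remark}\label{rm:clip}
The sufficiency proof also covers constrained actions. Suppose that user $n$ must act in a closed interval $\mathcal{A}_n\subseteq[0,\infty)$ that contains $a_n^*$. By the derivative computed before (\ref{eq:br}), its best response is the point of $\mathcal{A}_n$ nearest to $B_n(\mathbf{a})$. Passing to this point cannot increase $|y_n^+|$. Hence $V(\mathbf{y}^+)\leq(1-\eta)V(\mathbf{y})$ still holds when $K<1$, and this nonlinear dynamics converges globally as well.
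\end{remark}

\subsubsection{Jacobi Update}
The Jacobi update with stepsize $\epsilon$ is $\mathbf{a}^{t+1}=(1-\epsilon)\mathbf{a}^t+\epsilon B(\mathbf{a}^t)$. For $\epsilon=1$, it is the best response dynamics. We measure the distance to equilibrium by
\[
D(\mathbf{a})=|s(\mathbf{a})-s^*|+\sum_n\tau_n|a_n-a_n^*|.
\]
The next theorem is \cite[Theorem~5]{SvdS} with explicit constants.

\begin{theorem}\label{th:jacobi}
In a Type II game with slopes in $(0,\infty]$, let $0<\epsilon\leq1$ and $\epsilon\sum_nw_n\leq1$. Put $\delta=\epsilon/(1+\beta_{\max})$. From every initial profile, the Jacobi update satisfies
\[
D(\mathbf{a}^t)\leq(1-\delta)^tD(\mathbf{a}^0).
\]
If $\mathbf{a}^0$ is feasible, so is every $\mathbf{a}^t$.
\end{theorem}

\emph{Proof}: The shares $x_0=s(\mathbf{a})$ and $x_n=\tau_na_n$ always add up to $\mu$. Put $p_n=\epsilon(1-d_n)$, $q_n=\epsilon d_nw_n$, and $p_0=1-\sum_nq_n$. The update reads
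\begin{equation}\label{eq:chain}
x_n^+=(1-p_n)x_n+q_nx_0\quad(n\in\mathcal{N}),\qquad x_0^+=\sum_{m=0}^Np_mx_m,
\end{equation}
where the last equation holds because the total is conserved. We have $\delta\leq p_n\leq1$ and $p_0\geq1-\max_nd_n\geq\delta$. All coefficients in (\ref{eq:chain}) are therefore non-negative, so feasibility is preserved.

The errors $e_m=x_m-x_m^*$ also obey (\ref{eq:chain}). They add up to zero, so we may write $e_0^+=\sum_{m=0}^N(p_m-\delta)e_m$. By the triangle inequality,
\[
\sum_{m=0}^N|e_m^+|\leq\sum_n\bigl[(1-p_n)|e_n|+q_n|e_0|\bigr]+\sum_{m=0}^N(p_m-\delta)|e_m|=(1-\delta)\sum_{m=0}^N|e_m|.
\]
This says that $D(\mathbf{a}^+)\leq(1-\delta)D(\mathbf{a})$. $\blacksquare$

\begin{remark}
In (\ref{eq:chain}), user $n$ returns the fraction $p_n$ of its share and takes the fraction $q_n$ of the unused share. For feasible profiles, $\mathbf{x}/\mu$ thus evolves as the distribution of a Markov chain on a star with center $0$. Every state leads to the center with probability at least $\delta$, and the last display is Doeblin's estimate for this chain.
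\end{remark}

\subsection{Stability of the Pareto Boundary}
On the Pareto boundary, Theorem \ref{th:jacobi} permits the full step $\epsilon=1$. This gives \cite[Theorem~6]{SvdS}.

\begin{theorem}\label{th:main}
Let $\hat{\mathbf{a}}$ be any point on the Pareto boundary of a Type II game. Choose $\lambda_n=\beta_ns(\hat{\mathbf{a}})/\hat{a}_n$, with $\lambda_n=\infty$ if $\hat{a}_n=0$. Then $\hat{\mathbf{a}}$ is the CE (\ref{eq:ce}), and the best response dynamics converges to it from every initial profile, with
\begin{equation}\label{eq:rate}
D(\mathbf{a}^t)\leq\Bigl(\frac{\beta_{\max}}{1+\beta_{\max}}\Bigr)^tD(\mathbf{a}^0).
\end{equation}
A trajectory that starts feasible remains feasible.
\end{theorem}

\emph{Proof}: By Theorem \ref{th:pareto}, $s(\hat{\mathbf{a}})>0$, so the slopes are positive. They satisfy $\hat{a}_n=\beta_ns(\hat{\mathbf{a}})/\lambda_n$, so $\hat{\mathbf{a}}=\mathbf{a}^*$. Dividing (\ref{eq:pareto}) by $s(\hat{\mathbf{a}})$ gives $\sum_nw_n=1$. Apply Theorem \ref{th:jacobi} with $\epsilon=1$. $\blacksquare$

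\begin{remark}
For arbitrary slopes, (\ref{eq:ce}) gives $\sum_n\tau_na_n^*/\beta_n=s^*\sum_nw_n$. By Theorem \ref{th:pareto}, the CE is Pareto-optimal exactly when $\sum_n\tau_n/\lambda_n=1$, which is the criterion in \cite[Remark~6]{SvdS}. This is the only use of the converse half of Theorem \ref{th:pareto}.
\end{remark}

\begin{remark}
The bound (\ref{eq:rate}) is attained if two users $i\neq j$ have $\beta_i=\beta_j=\beta_{\max}$. Indeed, an error with $e_i=-e_j$ and all other coordinates zero is multiplied by exactly $\beta_{\max}/(1+\beta_{\max})$ at each stage.
\end{remark}

For illustration, take the three-user system of \cite{SvdS}, with $\beta=(3/2,1,1/2)$, $\tau=(3,4,5)$, $\mu=10$, and $\lambda_n=3\tau_n$. Then $s^*=5$ and $\mathbf{a}^*=(5/6,5/12,1/6)$. Starting from $a_n^0=1/2$, inequality (\ref{eq:rate}) guarantees $D(\mathbf{a}^t)\leq4\,(3/5)^t$ for every $t$.

\subsection{Discussions}
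\subsubsection{Comparison with the Characteristic Polynomial}
The proof in \cite{SvdS} finds the position of every eigenvalue of the iteration. This requires the determinant, the interlacing argument, and a count of multiplicities when some $\beta_n$ coincide. The spectral radius criterion then converts this information into convergence. Identity (\ref{eq:identity}) replaces all four steps. We retain only the scalar equation for $r$, which is $q(-r)=1$ in the notation of \cite{SvdS}, and we check the resulting trajectory by substitution. The interlacing gives finer information about asymptotic rates \cite[Remark~2]{SvdS}, which we do not recover.

\subsubsection{Comparison with Symmetric Splittings}
Recursion (\ref{eq:err}) can be written as $\mathbf{y}^+=(I-M^{-1}S)\mathbf{y}$, where $M=\mathrm{diag}(w_n/d_n)$ and $S=\mathrm{diag}(w_n/\beta_n)+\mathbf{w}\mathbf{w}^{\top}$. The classical argument used in \cite{GB} passes to the symmetric matrix $M^{-1/2}SM^{-1/2}$ and uses its spectrum to show that convergence is equivalent to positive definiteness of $2M-S$. A definiteness test for the rank-one perturbation $2M-S=\mathrm{diag}(w_n/k_n)-\mathbf{w}\mathbf{w}^{\top}$ then yields (\ref{eq:K}). Our function $V=\mathbf{y}^{\top}M\mathbf{y}$ is the natural Lyapunov function in that setting. The saving comes from (\ref{eq:split}), which writes the decrease of $V$ directly as a sum of squares with $1-K$ as a coefficient. Neither the splitting criterion nor the rank-one test has to be proved or quoted.

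Both spectral routes reach the Pareto boundary through the general condition (\ref{eq:K}). The proof of Theorem \ref{th:main} bypasses that condition: it needs only the derivative $g'(0)$ and the triangle inequality. It also shows that the actions and the state stay non-negative from any feasible start, so that every iterate is a true maximizer of the conjectured utility.

\section{Conclusion}
For Type II games with linear beliefs, the exact convergence condition of Su and van der Schaar follows from a difference of two squares and one oscillating trajectory. The stability of the Pareto boundary, and of the Jacobi update with small stepsizes, follows from conservation of the shared resource. Both arguments use the fact that all users observe the same affine state. Whether they can be adapted to the other linearly coupled games of \cite{SvdS}, whose states are products of affine factors, is left for future work.

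\end{document}
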